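# The Simulation Cost of Inverse Uncertainty Propagation with Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many runs of a noisy physical model $Y=f(X)+\Sigma(X)\varepsilon\in\mathbb R^s$ are needed to build a surrogate for a bounded posterior expectation when $f$, $\Sigma$ and the law of $\varepsilon$ are unknown. The error is averaged over the observation, and neither $f$ nor $\Sigma$ needs to be continuous. We assume that the outputs lie in the unit cube, and that the noise density and the density of $f(X)$ given $\Sigma(X)$ are at most $K$. A bound $\Lambda$ on the variation of the noise density and on the ratios of noise scales enters only logarithmically.

Suppose that $N$ runs are made and that no input, except one calibration input, is run more than $R$ times. We attain the error
$$\sqrt{K/N}+\big(K/(NR)\big)^{1/4}$$
up to a factor $s$ and logarithms. For $2^{s+2}\le K\le N$ and $\Lambda\ge CN^3$, we prove a lower bound of the same form, up to a factor $2^{s/2}$, even for adaptive designs and known noise. Thus replication gives the Monte Carlo exponent $1/2$ in every dimension. Independent input–output pairs give the exponent $1/4$, and on a fixed class of models they cannot give more than $(s+2)/(4s+4)$. The results count model runs, not arithmetic operations.

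## 1. Introduction

A central task in uncertainty quantification is to infer the input of a physical model from a noisy observation of its output. When one run of the model takes hours, the number of runs decides whether this is feasible. One therefore builds a surrogate once and reuses it for every observation.

The classical strategy approximates the deterministic part of the model and then samples the posterior, which requires the noise law. Conditional generative models avoid this requirement by learning the posterior from independent input–output pairs [16]. Yang et al. [21] develop this approach for models with additive noise. They seek forward and inverse quantities of interest (QoIs) with no knowledge of the function or the noise. Their analysis concerns the forward direction and does not give a number of runs. Their method also makes no use of the additive structure.

The available rates for likelihood-free inference depend on smoothness and dimension. For twice differentiable densities, approximate Bayesian computation has error $N^{-2/(s+4)}$ with $s$ outputs [1]; see also [5]. Frazier et al. [9] analyze neural posterior estimation in terms of the rate at which the conditional density is learned. Additive structure is known to help with a related problem. Convolution estimators of the response density can converge at rate $N^{-1/2}$ [10, 18]. The regression result in [18] concerns a scalar input and a smooth monotone function that can itself be estimated.

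Another line of work concerns the allocation of runs. Binois et al. [3] study whether to repeat an input or explore a new one in Gaussian process emulation. Multilevel Monte Carlo [11] has been used in likelihood-free inference with levels given by tolerances [14], simulator fidelities [13] and numbers of inner simulations [12].

In this work we determine what additive structure and replication are worth for inverse QoIs. Our assumptions are bounded outputs, two density bounds, and weak regularity of the noise (Assumption 2.1). Under them we prove the following, with errors averaged over the observation.

- With one calibration input and at most $R$ runs at every other input, the error is $\sqrt{K/N}+(K/(NR))^{1/4}$, up to a factor $s$ and logarithms (Theorem 4.7). The input dimension does not appear.
- Independent pairs alone give $(K/N)^{1/4}$, up to the same factors (Theorem 4.8).
- The trade-off between $N$ and $R$ is optimal, up to $2^{s/2}$ and the factors above, when $2^{s+2}\le K\le N$ and the noise density may have variation of order $N^3$ (Theorem 5.3).
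- On a fixed class of models, no method without replication beats $N^{-(s+2)/(4s+4)}$. This includes any normalizing flow trained on independent pairs. If the noise law may depend arbitrarily on the input, or if $f(X)$ need not have a bounded density, no design beats $N^{-1/(s+2)}$ (Theorem 5.4).

We know of no earlier dimension-independent exponent for this problem with a nonsmooth function and unknown nonsmooth noise. The output dimension still enters through $K$, which is at least $2^s$.

The proofs use several established ideas: soft thresholding [8], estimation by pairwise tests and medians of means [4, 15], multilevel Monte Carlo [11], and minimum-distance selection [7]. We also use Maurey's sampling argument [2], which Croot and Sisask [6] applied to convolutions. The new step is a multilevel estimator that commutes with translations. Its bias is small at each frequency, and averaging over the prior makes that bias small in norm.

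Section 2 states the problem and Section 3 constructs the surrogate. Section 4 proves the upper bounds, Section 5 gives the examples behind the lower bounds, and Section 6 concludes.

## 2. Problem setting

We consider the model
$$Y=f(X)+\Sigma(X)\varepsilon. \tag{2.1}$$
The input $X\in\mathbb R^d$ follows a known prior that can be sampled at no cost. The Borel maps $f:\mathbb R^d\to\mathbb R^s$ and $\Sigma:\mathbb R^d\to GL_s(\mathbb R)$ are unknown. So is the law of $\varepsilon$, which is independent of $X$. A *run* at $x$ returns $f(x)+\Sigma(x)\varepsilon$ with a fresh, unobserved copy of $\varepsilon$. We write $p(\cdot\mid x)$ for its density.

Let $q$ be a known Borel map from $\mathbb R^d$ to the unit ball of a separable real Hilbert space. The inverse QoI is
$$Q(y)=\mathbb E[q(X)\mid Y=y]=\frac{a(y)}{b(y)},\qquad a(y)=\mathbb E[q(X)p(y\mid X)],\quad b(y)=\mathbb E\,p(y\mid X).$$
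A surrogate $\widehat Q$ takes values in the unit ball. Its error is
$$\operatorname{err}(\widehat Q)=\mathbb E|\widehat Q(Y)-Q(Y)|=\mathbb E\|\widehat Qb-a\|_{L^1}, \tag{2.2}$$
where $Y$ is a new observation from (2.1).

Fix a calibration input $x_0$. An *$(N,R)$-procedure* makes at most $N$ runs, and at most $R$ at each input other than $x_0$. It may choose its inputs randomly and adaptively.

**Assumption 2.1.** For given $K,\Lambda\ge2$:

1. At every input, a run lies in $[0,1)^s$ almost surely.
2. We have $p(\cdot\mid x)\le K$ for all $x$. Conditionally on $\Sigma(X)$, the vector $f(X)$ has a density bounded by $K$.
3. We have $\|p(\cdot+t\mid x)-p(\cdot\mid x)\|_{L^1}\le\Lambda|t|_\infty$ for all $x,t$. The entries of $\Sigma(x)\Sigma(x')^{-1}$ are at most $\Lambda$ in absolute value for all $x,x'$.

We denote this class by $\mathcal M(K,\Lambda)$ and put
$$L=s^2\log(s\Lambda N).$$
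The letters $c,C$ denote positive absolute constants unless stated otherwise.

Item 3 allows discontinuous noise densities, such as the uniform density on an unknown convex body. Items 1 and 2 force $K\ge2^s$ by the Brunn–Minkowski inequality. For Lipschitz $f$, item 2 requires $d\ge s$. It excludes a noise scale proportional to $|f(x)|$, which occurs in some tests of [21].

### 2.1. Challenges of building the surrogate

If $p(\cdot\mid x_i)$ were known exactly at $N$ prior samples, the average of $q(x_i)p(\cdot\mid x_i)$ would estimate $a$ with $L^2$ error at most $\sqrt{K/N}$. Three obstacles separate us from this benchmark.

- A run at one input says nothing about $f$ at another.
- The noise density may have too much fine structure to be estimated in $L^2$.
- Repeated runs locate $f(x)$ only approximately, and the resulting bias does not average out over inputs.

## 3. A multilevel surrogate for inverse QoIs

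We assume $N\ge3$ and $K\le N$, since otherwise the upper bounds are trivial.

### 3.1. A finite model

Set
$$n=\lceil s\Lambda N^2\rceil,\qquad \delta=\frac1{snN^3},\qquad G=\mathbb Z_n^s,\qquad [y]=\lfloor ny\rfloor \bmod n .$$
To *round* a vector or matrix, move each entry toward zero to a multiple of $\delta/(2s\Lambda)$. Let $\mathcal E$ be the set of rounded points of $[0,1)^s$. Let $\Gamma$ be the set of rounded matrices with entries in $[-\Lambda,\Lambda]$, and put $\Theta=G\times\Gamma$. Then $\log|\Theta|+\log|\mathcal E|\le CL$.

Let $B_x=\Sigma(x)\Sigma(x_0)^{-1}$ and $v(x)=f(x)-B_xf(x_0)$. A run at $x$ has the law of $v(x)+B_xY_0$, where $Y_0$ is a run at $x_0$. Let $e$ and $\gamma(x)$ be the roundings of $Y_0$ and $B_x$. Put $u(x)=[v(x)]$ and $\theta(x)=(u(x),\gamma(x))$.

In the *finite model*, a calibration run returns $e$, and a run at $x$ returns $u(x)+[\gamma(x)e]$ with a fresh $e$. We describe the estimator in this model. To apply it to (2.1), round each calibration output and replace every other output $y$ by $[y]$.

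On $G$, all densities, norms, inner products and convolutions refer to the uniform probability measure. For $\theta=(u,\gamma)$, let $\rho_\theta$ be the density of $u+[\gamma e]$. The target is
$$a_G=\mathbb E[q(X)\rho_{\theta(X)}].$$

Write $\mathcal Fw$ for the Fourier coefficients of $w:G\to\mathbb R$, and set
$$\|w\|_*=\max|\mathcal Fw|,\qquad \|w\|_A=\sum|\mathcal Fw|.$$
Soft thresholding is defined by $\mathcal F(S_\lambda w)=(1-\lambda/|\mathcal Fw|)_+\,\mathcal Fw$. It is odd and commutes with translations. Parseval's identity and a check at each frequency give
$$\begin{gathered}
\|w-S_\lambda w\|_*\le\lambda,\qquad \|S_{2\lambda}(w+w')\|_2\le\|S_\lambda w\|_2+\|S_\lambda w'\|_2,\\
\langle S_\lambda w,w\rangle=\|S_\lambda w\|_2^2+\lambda\|S_\lambda w\|_A .
\end{gathered}\tag{3.1}$$

### 3.2. Calibration and alignment

Make $m=\lfloor N/3\rfloor$ calibration runs $e_1,\dots,e_m$. For $\theta=(u,\gamma)$, let $\tilde\rho_\theta$ be the empirical density of the points $u+[\gamma e_j]$. Add a symbol $\emptyset$ with $\tilde\rho_\emptyset=0$. Define
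$$\tau=2\sqrt{\frac{\log(4N|\Theta|)}m},\qquad g_{\theta\theta'}=S_{2\tau}(\tilde\rho_\theta-\tilde\rho_{\theta'}),\qquad D(\theta,\theta')=\|g_{\theta\theta'}\|_2 .$$

Let $k=\lceil8\log(4N|G||\Theta|)\rceil$, so that $k\le CL$. Given $k2^\ell$ runs at one input, split them into $k$ equal blocks. For $\theta,\theta'\in\Theta$, say that $\theta$ *beats* $\theta'$ if
$$Z_{\theta\theta'}(y)=g_{\theta\theta'}(y)-\tfrac12\langle g_{\theta\theta'},\tilde\rho_\theta+\tilde\rho_{\theta'}\rangle$$
has a positive average on more than half of the blocks. Let $\hat\theta_\ell\in\Theta$ minimize
$$\operatorname{rad}(\theta)=\max\{D(\theta,\theta'):\ \theta'\in\Theta,\ \theta\text{ does not beat }\theta'\},$$
with ties broken uniformly at random. Put $\hat\theta_{-1}=\emptyset$.

This rule is *equivariant*: translating all the runs by $t$ translates the first component of $\hat\theta_\ell$ by $t$, in law.

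### 3.3. The estimator

Let $\bar R=\min\{R,\,N/(3\log_2 2N)\}$. Let $J$ be the largest integer $J\ge0$ with $k2^J\le\bar R$, and let $J=-1$ if there is none. In both cases $2^{-J}\le2k/\bar R$.

For each $0\le\ell\le J$, draw
$$n_\ell=\Big\lfloor \frac{N}{3(J+1)k2^\ell}\Big\rfloor\ge1$$
inputs $x_{\ell i}$ from the prior and run each of them $k2^\ell$ times. At each input, compute $\hat\theta_\ell$ from all the runs and $\hat\theta_{\ell-1}$ from the first half. Form
$$\Delta_\ell=S_{4\tau}(\tilde\rho_{\hat\theta_\ell}-\tilde\rho_{\hat\theta_{\ell-1}}),\qquad \hat a_{\rm ML}=\sum_{\ell=0}^J\frac1{n_\ell}\sum_{i=1}^{n_\ell}q(x_{\ell i})\Delta_{\ell i},$$
where $\Delta_{\ell i}$ is the value of $\Delta_\ell$ at $x_{\ell i}$.

We next correct for the levels above $J$. Draw $M=\lceil\sqrt{KN/\bar R}\,\rceil$ further prior samples $x_i'$, which are never run. Consider the family
$$\mathcal A=\Big\{\hat a_{\rm ML}+\frac1M\sum_{i=1}^Mq(x_i')g_{\theta_i\theta_i'}:\ \theta_i,\theta_i'\in\Theta\cup\{\emptyset\}\Big\}. \tag{3.2}$$
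Select $\hat a\in\mathcal A$ by the rule of Lemma 4.6, using $\lfloor N/3\rfloor$ new independent input–output pairs.

Compute $\hat b$ in the same way from the same runs, with $q\equiv1$. Finally, let $\widehat Q(y)$ minimize $|\hat a([y])-\hat b([y])z|$ over $z$ in the closed convex hull of the range of $q$.

### 3.4. The cost of the surrogate

Each of the three stages uses at most $N/3$ runs. The prior has no atoms, because $f(X)$ has a density. Hence this is an $(N,R)$-procedure. Its design is nonadaptive and does not depend on $q$, so one set of runs serves every QoI.

The arithmetic cost is large. The multilevel stage takes time polynomial in $N$ and $|\Theta|=e^{O(L)}$, and the selection stage searches $\mathcal A$ exhaustively. We make no claim of practical efficiency.

## 4. Convergence analysis

We first bound the rounding error, then the errors of calibration and alignment, and then the Monte Carlo error. Assumption 2.1 holds throughout.

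### 4.1. Error of the finite model

**Lemma 4.1.** We have $\rho_{\theta(x)}\le2K$ for all $x$. Given $\gamma(X)$, the variable $u(X)$ has density at most $K$ on $G$. Moreover,
$$\operatorname{err}(\widehat Q)\le2\,\mathbb E\min\{1,\|\hat a-a_G\|_1\}+2\,\mathbb E\min\{1,\|\hat b-b_G\|_1\}+C/N,$$
where $b_G=\mathbb E\rho_{\theta(X)}$ and the expectations refer to the finite model.

*Proof.* The vector $B_xY_0$ lies in a translate of the unit cube, so its density modulo 1 is at most $K$. Also $|\gamma(x)e-B_xY_0|_\infty\le\delta$. Therefore $\rho_{\theta(x)}\le K(1+2n\delta)^s\le2K$.

Given $\Sigma(X)$, item 1 and Fubini's theorem place $f(X)$ in a translate of the unit cube almost surely. Thus $v(X)$ modulo 1 has conditional density at most $K$. Since $\gamma(X)$ is a function of $\Sigma(X)$, the second claim follows.

By item 3, the laws of $[v(x)+B_xY_0]$ and $u(x)+[B_xY_0]$ differ by at most $\Lambda/n\le N^{-2}$ in total variation. Further, $[B_xY_0]=[\gamma(x)e]$ unless $B_xY_0$ is within $\delta$ of a grid hyperplane. That event has probability at most $2sn\delta K\le2N^{-2}$. So a rounded run differs from a finite-model run by at most $3N^{-2}$, and the two experiments differ by at most $3/N$.

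Averaging $p(\cdot\mid x)$ over grid cells, one coordinate at a time, changes it by at most $s\Lambda/n\le N^{-2}$ in $L^1$. Hence $\|a-a_G([\cdot])\|_{L^1}\le7N^{-2}$, and likewise for $b$.

Finally, $Q(y)$ lies in the convex set over which $\widehat Q(y)$ minimizes. It follows that
$$|\widehat Qb-a|\le|Q\hat b-\hat a|+|\hat a-a|+|\hat b-b|\le2|\hat a-a|+2|\hat b-b|.$$
Integrate this inequality. The loss is at most 2, so changing the experiment costs at most $6/N$. ∎

The rest of this section takes place in the finite model.

### 4.2. Error of calibration and alignment

**Lemma 4.2.** With probability at least $1-1/N$,
$$\|\tilde\rho_\theta-\rho_\theta\|_*\le\tau\quad\text{for all }\theta\in\Theta. \tag{4.1}$$

*Proof.* The norm does not depend on $u$. Fix $\gamma$ and a frequency. Hoeffding's inequality for the real and imaginary parts bounds the failure probability by $4e^{-m\tau^2/4}$. There are $|\Theta|$ such pairs. ∎

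The error $\tilde\rho_\theta-\rho_\theta$ can be very large in $L^2$. The next lemma shows why the weak bound (4.1) is enough.

**Lemma 4.3.** If $w_\gamma:G\to\mathbb R$ satisfy $\|w_\gamma\|_*\le\lambda$ for all $\gamma$, then
$$\big\|\mathbb E[q(X)\,w_{\gamma(X)}(\cdot-u(X))]\big\|_2\le\lambda\sqrt K.$$

*Proof.* Condition on $\gamma(X)=\gamma$, and let $\nu\le K$ be the conditional density of $u(X)$. The conditional expectation equals $\nu_q*w_\gamma$, where
$$\nu_q(u)=\nu(u)\,\mathbb E[q(X)\mid\theta(X)=(u,\gamma)].$$
Parseval's identity in each coordinate of the Hilbert space gives
$$\|\nu_q*w_\gamma\|_2\le\lambda\|\nu_q\|_2\le\lambda\|\nu\|_2\le\lambda\sqrt K.$$
Now average over $\gamma$. ∎

**Lemma 4.4.** Fix calibration data satisfying (4.1). For every input $x$ and every $-1\le\ell\le J$,
$$\mathbb E\,D(\theta(x),\hat\theta_\ell)^2\le33K2^{-\ell}.$$

*Proof.* Write $\theta=\theta(x)$. For $\ell=-1$, (4.1) gives $\|S_{2\tau}\tilde\rho_\theta\|_2^2\le\|\rho_\theta\|_2^2\le2K$.

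Let $\ell\ge0$. Fix $\theta'$, and write $g=g_{\theta\theta'}$ and $D=\|g\|_2$. For a run $y$ at $x$, (3.1) and (4.1) give
$$\begin{aligned}
\mathbb EZ_{\theta\theta'}(y)&=\langle g,\rho_\theta-\tilde\rho_\theta\rangle+\tfrac12\langle g,\tilde\rho_\theta-\tilde\rho_{\theta'}\rangle\\
&\ge-\tau\|g\|_A+\tfrac12D^2+\tau\|g\|_A=\tfrac12D^2 .
\end{aligned}$$
Thus the threshold absorbs the calibration error. The variance of $Z_{\theta\theta'}(y)$ is at most $\langle g^2,\rho_\theta\rangle\le2KD^2$.

Suppose that $D^2\ge32K2^{-\ell}$. By Chebyshev's inequality, each block average is nonpositive with probability at most $1/4$. By Hoeffding's inequality, $\theta$ fails to beat $\theta'$ with probability at most $e^{-k/8}$. A union bound gives $\operatorname{rad}(\theta)^2\le32K2^{-\ell}$, except with probability $1/(4N|G|)$.

Since $Z_{\theta'\theta}=-Z_{\theta\theta'}$, two parameters cannot beat each other. Therefore
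$$D(\theta,\hat\theta_\ell)\le\max\{\operatorname{rad}(\theta),\operatorname{rad}(\hat\theta_\ell)\}=\operatorname{rad}(\theta).$$
We always have $D^2\le4|G|$, so the exceptional event contributes at most $1/N\le K2^{-\ell}$. ∎

### 4.3. Monte Carlo error and selection

Define the remainder
$$a_{\rm rem}=\mathbb E[q(X)g_{\theta(X)\hat\theta_J}],$$
where $\hat\theta_J$ is computed from runs at $X$ and the calibration data are held fixed.

**Lemma 4.5.** For calibration data satisfying (4.1),
$$\mathbb E\|\hat a_{\rm ML}+a_{\rm rem}-a_G\|_2\le C\sqrt{KL/N}\,\log N.$$

*Proof.* By (3.1),
$$\|\Delta_\ell\|_2\le D(\hat\theta_\ell,\theta(x))+D(\theta(x),\hat\theta_{\ell-1}).$$
Lemma 4.4 then gives $\mathbb E\|\Delta_\ell\|_2^2\le CK2^{-\ell}$. The summands of $\hat a_{\rm ML}$ are independent, so
$$\mathbb E\|\hat a_{\rm ML}-\mathbb E\hat a_{\rm ML}\|_2^2\le\sum_{\ell=0}^J\frac{CK2^{-\ell}}{n_\ell}\le\frac{CKk(J+1)^2}N .$$

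To bound the bias, compute $\hat\theta_0,\dots,\hat\theta_J$ from initial segments of one sequence of runs at $x$. Put
$$W=\sum_{\ell=0}^J\Delta_\ell+g_{\theta(x)\hat\theta_J}-\rho_{\theta(x)}.$$
Without the thresholds, this sum would telescope to $\tilde\rho_{\theta(x)}-\rho_{\theta(x)}$. Hence $\|W\|_*\le(4J+7)\tau$.

The runs at $x$ are translates by $u(x)$ of variables whose law depends only on $\gamma(x)$. By equivariance, $\mathbb EW=w_{\gamma(x)}(\cdot-u(x))$ for functions $w_\gamma$ with $\|w_\gamma\|_*\le(4J+7)\tau$. Lemma 4.3 yields
$$\|\mathbb E\hat a_{\rm ML}+a_{\rm rem}-a_G\|_2\le(4J+7)\tau\sqrt K.$$
It remains to use $J+1\le\log_22N$, $k\le CL$ and $\tau\le C\sqrt{L/N}$. ∎

The following lemma is the minimum-distance method [7], written for vector-valued targets.

**Lemma 4.6.** Let $\mathcal A$ be a finite family of Hilbert-space-valued functions on $G$. From $N'$ independent input–output pairs one can select $\hat a\in\mathcal A$ with
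$$\mathbb E\|\hat a-a_G\|_1\le3\min_{\alpha\in\mathcal A}\|\alpha-a_G\|_1+C\sqrt{\log(2|\mathcal A|)/N'}.$$

*Proof.* For $\alpha,\alpha'\in\mathcal A$, let $\phi_{\alpha\alpha'}=(\alpha-\alpha')/|\alpha-\alpha'|$ pointwise, with $0/0=0$. Let $\hat\mu(\phi)$ be the sample mean of $\langle\phi(Y),q(X)\rangle$. Its expectation is $\langle\phi,a_G\rangle$, and its terms lie in $[-1,1]$. The largest deviation $\zeta$ over these test functions therefore satisfies $\mathbb E\zeta\le C\sqrt{\log(2|\mathcal A|)/N'}$.

Let $\hat a$ minimize $\max_\phi|\langle\phi,\alpha\rangle-\hat\mu(\phi)|$ over $\alpha\in\mathcal A$. For every $\alpha\in\mathcal A$,
$$\|\hat a-\alpha\|_1=\langle\phi_{\hat a\alpha},\hat a-\alpha\rangle\le2(\|\alpha-a_G\|_1+\zeta).$$
The triangle inequality gives the claim. ∎

### 4.4. Convergence of the surrogate

**Theorem 4.7.** For $1\le R\le N$, the $(N,R)$-procedure of Section 3 satisfies, on every model in $\mathcal M(K,\Lambda)$,
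$$\operatorname{err}(\widehat Q)\le C\sqrt L\left(\sqrt{\frac KN}\,\log N+\Big(\frac K{NR}\Big)^{1/4}\right).$$
In particular, the error is at most $C\sqrt{KL/N}\log N$ when $R\ge N/K$.

*Proof.* Condition on calibration data satisfying (4.1). The opposite event costs at most $C/N$.

For the analysis only, imagine runs at each $x_i'$, and take $\theta_i=\theta(x_i')$ and $\theta_i'=\hat\theta_J$ in (3.2). The $M$ terms $q(x_i')g_{\theta_i\theta_i'}$ are independent with mean $a_{\rm rem}$. By Lemma 4.4, their expected squared $L^2$ norms are at most $66Kk/\bar R$. Together with Lemma 4.5, this gives
$$\mathbb E\min_{\alpha\in\mathcal A}\|\alpha-a_G\|_1\le C\sqrt{KL/N}\log N+C\sqrt{KL/(\bar RM)} .$$

Since $\log|\mathcal A|\le CML$, selection adds $C\sqrt{ML/N}$. For our choice of $M$, both terms containing $M$ are at most $C\sqrt L\,(K/(N\bar R))^{1/4}$. If $\bar R<R$, this is at most $C\sqrt{KL/N}\log N$. The same bounds hold for $\hat b$, and Lemma 4.1 applies. ∎

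When $R=N$, the selection stage can be omitted, because Lemma 4.4 gives $\|a_{\rm rem}\|_2\le C\sqrt{KL\log N/N}$.

The next theorem uses only a training set of the kind considered in [21], with no calibration runs.

**Theorem 4.8.** From $N$ independent pairs distributed as $(X,Y)$, one can construct $\widehat Q$ such that, on every model in $\mathcal M(K,\Lambda)$,
$$\operatorname{err}(\widehat Q)\le C\sqrt L\,(K/N)^{1/4}.$$

*Proof.* We search over the missing calibration data. Put $M=m=\lceil\sqrt{KN}\rceil$, and define $\tau$ with this $m$. Each $\mathbf e\in\mathcal E^m$ defines functions $g^{\mathbf e}_{\theta\emptyset}$ as in Section 3.2. Draw prior samples $x_1',\dots,x_M'$, and let $\mathcal A$ consist of all functions
$$\frac1M\sum_{i=1}^Mq(x_i')\,g^{\mathbf e}_{\theta_i\emptyset},\qquad \mathbf e\in\mathcal E^m,\ \theta_i\in\Theta.$$
Then $\log|\mathcal A|\le CML$.

By Lemma 4.2, some $\mathbf e$ satisfies (4.1). For this $\mathbf e$ and $\theta=(u,\gamma)$, the difference $g^{\mathbf e}_{\theta\emptyset}-\rho_\theta$ has the form $w_\gamma(\cdot-u)$ with $\|w_\gamma\|_*\le3\tau$. Consider the candidate with $\theta_i=\theta(x_i')$. Its bias is at most $3\tau\sqrt K$ by Lemma 4.3, and its variance is at most $CK/M$ by Lemma 4.4. Lemma 4.6 gives
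$$\mathbb E\|\hat a-a_G\|_1\le C\sqrt{KL/M}+C\sqrt{ML/N}.$$
Define $\hat b$ and $\widehat Q$ as before, and apply Lemma 4.1. ∎

**Remark 4.9.** Let $q$ be the feature map of a continuous kernel bounded by 1. Then $\widehat Q(y)$ is within $1/N$ of the mean embedding of a finitely supported probability measure. Both theorems therefore yield a conditional sampler whose expected maximum mean discrepancy from the posterior obeys the same bound.

## 5. Examples establishing the lower bounds

In this section the prior is uniform on $[0,1]^d$, for any $d\ge1$. We take $q(x)=1$ if $x_1\ge1/2$ and $q(x)=-1$ otherwise. Estimating $Q$ then amounts to estimating a single posterior probability.

### 5.1. Two reductions

Take $\Sigma=I$, a known noise law, and laws $\nu_\xi^\pm$ on $\mathbb R^s$ indexed by $\xi\in\{\pm1\}^M$. If $f(X)$ has law $\nu_\xi^\pm$ given $q(X)=\pm1$, then $Q$ depends on $f$ only through $\xi$.

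In the *ideal experiment*, $\xi$ is uniform. Each new input $x\ne x_0$ receives an independent latent value $U\sim\nu_\xi^{q(x)}$, and all runs at $x$ return $U$ plus fresh noise. The latent value at $x_0$ is a fixed known point, so calibration runs carry no information.

**Lemma 5.1.** For any procedure, the supremum of its error over $\xi$ and over Borel maps $f$ with these conditional laws is at least its error in the ideal experiment.

*Proof.* Choose Borel maps $\Phi_\xi^\pm$ that push the uniform law on $[0,1)$ to $\nu_\xi^\pm$. Partition $\mathbb R^d$ into half-open dyadic cubes of side $2^{-j}$, $j\ge1$. Attach an independent uniform variable $V_\square$ to each cube $\square$. For $x\in\square\setminus\{x_0\}$, set
$$f(x)=\Phi_\xi^{q(x)}\big((V_\square+2^jx_1)\bmod1\big).$$
Every realization of $f$ has the required conditional laws.

This experiment can be coupled with the ideal one until two distinct inputs in the same cube are run. In the ideal experiment at most $N$ inputs are run, and their law does not depend on $j$. The probability of such a collision therefore tends to zero as $j\to\infty$. Since the loss is bounded, the claim follows. ∎

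Let $\mathcal I$ be the mutual information between $\xi$ and the data. It is at most the mean Kullback–Leibler divergence from any reference law that does not depend on $\xi$. By the chain rule, it is at most the sum of the expected conditional $\chi^2$ divergences of the successive observations.

We also use Talagrand's inequality [19] in the following form. If $F:\mathbb R^M\to\mathbb R$ is convex and $\sigma$-Lipschitz, then $\mathbb P(|F(\xi)-\mathbb EF(\xi)|\ge t)\le Ce^{-ct^2/\sigma^2}$.

**Lemma 5.2.** For each $A\ge1$ there is $c_A\in(0,1]$ with the following property. Let $T$ be a linear map from $\mathbb R^M$ to functions on a probability space, with
$$\|Tz\|_2\le A\epsilon|z|/\sqrt M,\qquad \mathbb E\|T\xi\|_1\ge\epsilon .$$
If $M\ge1/c_A$ and $\mathcal I\le c_AM$, then every estimator $\widehat T$ satisfies $\mathbb E\|\widehat T-T\xi\|_1\ge\epsilon/4$.

*Proof.* For a fixed function $g$, the map $F(z)=\|Tz-g\|_1$ is convex and $A\epsilon/\sqrt M$-Lipschitz. Since $F(\xi)+F(-\xi)\ge2\|T\xi\|_1$, its mean is at least $\epsilon$. Talagrand's inequality gives
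$$\mathbb P(F(\xi)\le\epsilon/2)\le\kappa:=Ce^{-cM/A^2}.$$
Thus the event $\|\widehat T-T\xi\|_1\le\epsilon/2$ has probability at most $\kappa$ when $\xi$ is made independent of the data. By Fano's argument, that is, data processing applied to this event, its true probability is at most $(\mathcal I+\log2)/\log(1/\kappa)$. This is at most $1/2$ if $c_A$ is small. ∎

### 5.2. Optimality of the trade-off

**Theorem 5.3.** Let $2^{s+2}\le K\le N$, $1\le R\le N$ and $\Lambda\ge CN^3$. Every $(N,R)$-procedure has
$$\operatorname{err}(\widehat Q)\ge c\,2^{-s/2}\left(\sqrt{\frac KN}+\Big(\frac K{NR}\Big)^{1/4}\right)$$
on some model in $\mathcal M(K,\Lambda)$, even if $\Sigma=I$ and the noise law is known.

*Proof.* Put $K'=\lfloor2^{-s-2}K\rfloor$, and let $c_2$ be the constant of Lemma 5.2 for $A=2$.

*Step 1: a cyclic experiment.* Let $P$ be an odd prime and $\varphi$ the Legendre symbol on $\mathbb Z_P$, with the uniform probability measure. Then $\varphi$ has mean zero. By the evaluation of Gauss sums, its other Fourier coefficients have modulus $P^{-1/2}$.

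Let $\xi=(\xi_1,\dots,\xi_{K'})$ with $\xi_i\in\{\pm1\}^{\mathbb Z_P}$, so that $M=K'P$. Write $\bar\xi_i$ for the mean of $\xi_i$, and fix $\beta,\eta\in(0,1/2]$. A new input $x$ receives a uniform label $B\in\{1,\dots,K'\}$ and a latent value $V\in\mathbb Z_P$ with density
$$1+\tfrac\beta2q(x)(\xi_B-\bar\xi_B).$$
A run returns $B$ and $V+V'\bmod P$, where $V'$ is fresh with density $1+\eta\varphi$.

Under the prior, the output is uniform and
$$Q(i,w)=\tfrac{\beta\eta}2(\varphi*\xi_i)(w).$$
Khintchine's inequality gives $\mathbb E|\varphi*\xi_i(w)|\ge\sqrt{(P-1)/2}\,/P\ge1/(2\sqrt P)$. So the linear map $\xi\mapsto Q$ meets the norm conditions of Lemma 5.2 with $A=2$ and
$$\epsilon=\frac{\beta\eta}{4\sqrt P}.$$

*Step 2: the first term.* Even if all latent values are revealed, $\mathcal I\le N\beta^2$. Take a fixed odd prime $P\ge1/c_2$, together with $\eta=1/2$ and $\beta^2=K'/(4N)$. Lemma 5.2 gives error at least $c\sqrt{K'/N}$.

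*Step 3: the second term.* We may assume $K'R\le N$, since otherwise Step 2 gives the larger bound. Take $\beta=1/2$ and $\eta^2=1/(64R)$.

Fix $\xi$ and omit the calibration runs. Let $\pi_t$ be the conditional density of the latent value of the input run at time $t$, given its label and the earlier data. The next outcome has density $1+\eta\varphi*\pi_t$. Its $\chi^2$ divergence from the uniform law is at most $\eta^2\|\pi_t\|_2^2/P$. We claim that
$$S:=\sum_t\mathbb E\|\pi_t\|_2^2\le9N.$$

For the $j$th distinct input, let $\mu_j(t)$ be its conditional density after time $t$ minus its initial density. Set $\mu_j(t)=0$ until this input is first run. Each $\mu_j$ is a martingale that moves only when its input is run. By Bayes' formula, the move at time $t$ is pointwise at most $2\eta\pi_t/(1-\eta)\le4\eta\pi_t$. Orthogonality of the increments gives
$$\sum_j\mathbb E\|\mu_j(N)\|_2^2\le16\eta^2S.$$

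Let $j(t)$ be the input run at time $t$. It is chosen before that run, so the submartingale property gives
$$\mathbb E\|\mu_{j(t)}(t-1)\|_2^2\le\mathbb E\|\mu_{j(t)}(N)\|_2^2.$$
The initial densities are at most $3/2$, and each input is run at most $R$ times. Hence
$$S\le\tfrac92N+2R\sum_j\mathbb E\|\mu_j(N)\|_2^2\le\tfrac92N+\tfrac12S.$$
Since $S$ is finite, the claim follows.

Thus $\mathcal I\le9N/(64RP)$. By Bertrand's postulate, choose $P$ between $(3/c_2)\sqrt{N/(K'R)}$ and twice that number. Lemma 5.2 then gives error at least
$$c(RP)^{-1/2}\ge c\,(K'/(NR))^{1/4}.$$

*Step 4: embedding in $\mathbb R^s$.* In Steps 2 and 3 we have $K'P\le CN$ and $\epsilon\ge cN^{-1/2}$. Let $m=\lceil C_1N^2\rceil$ and $h=1/(2K'Pm)$. Represent $V,V'$ in $\{0,\dots,P-1\}$, and set
$$U_1=\frac{B-1}{K'}+h(PH+V+Z),\qquad \varepsilon_1=h(PH'+V'+Z').$$
Here $H,H'$ are uniform on $\{0,\dots,m-1\}$. The variables $Z,Z'$ and the other coordinates of $U$ and $\varepsilon$ are uniform on $[0,1/2)$. All these added variables are independent.

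The outputs lie in $[0,1)^s$, and both densities are at most $3\cdot2^sK'\le K$. Item 3 holds with constant $4/h+4s\le CN^3$. So the models of Lemma 5.1, with $f$ taking values in the range of $U$, belong to $\mathcal M(K,\Lambda)$.

A run is equivalent to observing
$$B,\qquad V+V'\bmod P,\qquad H+H'+\mathbf 1\{V+V'\ge P\},\qquad Z+Z',$$
and the remaining coordinates. Since $H'$ is uniform, deleting the indicator changes the conditional law of a run by at most $1/m$ in total variation. Delete it from all runs and from the new observation. By (2.2), the error changes by at most $CN/m$, which is below $\epsilon/8$ for large $C_1$.

What remains is the cyclic experiment with independent extra variables. A procedure can simulate those in its runs. Averaging $\widehat Q$ over those in the new observation cannot increase the error. Steps 2 and 3 and Lemma 5.1 now prove the theorem. ∎

### 5.3. Fixed classes and the role of the assumptions

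The noise in Theorem 5.3 becomes rougher as $N$ grows. The next result keeps the class fixed. It also shows that neither structural assumption can simply be removed.

**Theorem 5.4.** For each $s$ there are $K_s,\Lambda_s,c_s>0$ such that the following hold for all $N$.

(a) Every $(N,1)$-procedure has worst-case error at least $c_sN^{-(s+2)/(4s+4)}$ on $\mathcal M(K_s,\Lambda_s)$, even with known noise.

(b) Suppose the noise law may depend arbitrarily on $x$. Keep the conditions on $p(\cdot\mid x)$ in Assumption 2.1 with constants $K_s,\Lambda_s$, and require $\mathbb E[Y\mid X]$ to have density at most $K_s$. Then every $(N,N)$-procedure has worst-case error at least $c_sN^{-1/(s+2)}$.

(c) The bound in (b) also holds for model (2.1) if only the condition on the density of $f(X)$ is removed.

*Proof.* Constants in this proof depend on $s$. Let $\nu_0$ be the uniform density on $[0,3/4)^s$, with value $v=(4/3)^s$. Fix a smooth $\psi\ne0$ supported in $[0,1/2]^s$, with $|\psi|\le1$ and vanishing moments of all orders up to $s$. For $h=2^{-j}/8$, let $i$ range over $\{0,\dots,2^j-1\}^s$, a set of size $M=(8h)^{-s}$. Put
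$$\omega_z(y)=\sum_iz_i\,\psi\Big(\frac{y-\mathbf 1/4}h-i\Big).$$
This function is supported in $\Omega=[1/4,3/8]^s$. It satisfies $\|\omega_z\|_2\le C|z|/\sqrt M$ and $\|\omega_\xi\|_1\ge c$.

*(a)* Let $r_i=\pm1$ be a tensor product of Rudin–Shapiro sequences [17]. The trigonometric polynomial with coefficients $r_i$ has modulus at most $2^{s/2}\sqrt M$ everywhere. Hence
$$\varphi(y)=\sum_ir_i\,\psi\Big(\frac{y-\mathbf 1/16}h-i\Big)$$
has Fourier transform bounded by $Ch^{s/2}$.

Fix a smooth density $\rho_0$ supported in $[0,1/4]^s$ and at least 1 on $[1/16,3/16]^s$. Take the noise density $\rho=\rho_0+h\varphi$, which is Lipschitz uniformly in $h$. Take $\nu_\xi^\pm=\nu_0\pm\omega_\xi$. These models lie in a fixed class. Here $b=\nu_0*\rho$ is known, $a=\omega_\xi*\rho$, and $b=v$ on the support of $a$.

Let $Tz=\omega_z*\rho$. Taylor expansion and the vanishing moments give $\|\omega_z*\rho_0\|_\infty\le Ch^{s+1}|z|/\sqrt M$. Together with the Fourier bound, this yields
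$$\|Tz\|_2\le Ch^{1+s/2}|z|/\sqrt M.$$

The integer translates of $\psi*\psi$ have essentially disjoint supports. Therefore
$$\|\omega_\xi*\varphi\|_1=h^{2s}\|\psi*\psi\|_1\sum_l\Big|\sum_i\xi_ir_{l-i}\Big|,$$
where $r$ is extended by zero. At least $cM$ of the inner sums contain at least $cM$ independent signs. By Khintchine's inequality, the expectation is at least $ch^{2s}M^{3/2}\ge ch^{s/2}$. For small $h$, it follows that $\mathbb E\|T\xi\|_1\ge ch^{1+s/2}$.

In the ideal experiment, each informative run is at a new input and has density $b\pm a$. Thus
$$\mathcal I\le N\max_\xi\int a^2/b\le CNh^{s+2}.$$
Choose $h$ of order $N^{-1/(2s+2)}$, with a small enough constant. Lemma 5.2 with $\widehat T=\widehat Qb$, followed by Lemma 5.1, proves (a).

*(b)* Fix a known Borel map $f_0$ such that $f_0(X)$ is uniform on $[0,1/4)^s$ and independent of $q(X)$. Let
$$p(y\mid x)=\nu_0(y-f_0(x))+h\,q(x)\,\omega_\xi(y).$$
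The mean of this density is $f_0(x)$ plus a constant, and the required bounds hold uniformly in $h$. Here $b$ is known and $a=h\omega_\xi$.

Every run has $\chi^2$ divergence at most $Ch^2$ from $\nu_0(\cdot-f_0(x))$, so $\mathcal I\le CNh^2$. Apply Lemma 5.2 with $Tz=h\omega_z$ and $h$ of order $N^{-1/(s+2)}$.

*(c)* Take the noise density $\nu_0+h\omega_\xi$. Let $f=0$ where $q=1$, and $f=(1/8,0,\dots,0)$ elsewhere. Again $\mathcal I\le CNh^2$. On $\Omega$ we have
$$b\ge\tfrac12,\qquad |Q|\le\tfrac12,\qquad h\omega_\xi=\frac{2vQ}{1-Q}.$$
Clip $\widehat Q$ to $[-1/2,1/2]$ and apply the same Lipschitz transformation on $\Omega$. This estimates $h\omega_\xi$ with expected $L^1$ error at most $C\operatorname{err}(\widehat Q)$. Conclude as in (b). ∎

## 6. Conclusion

Under Assumption 2.1, inverse QoIs can be computed on average at the Monte Carlo rate, up to logarithms, although the function and the noise density need not be learnable. This rate depends on the design. Independent input–output pairs give a dimension-independent exponent, but they cannot reach $1/2$. Theorems 4.7 and 5.3 quantify how replication closes the gap.

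Three questions remain open. For a fixed class without replication, the optimal exponent lies between $1/4$ and $(s+2)/(4s+4)$. We do not know the trade-off when the cap $R$ also applies to the calibration input. Finally, it would be useful to attain these rates at moderate arithmetic cost, for example with a conditional flow trained on a replicated design.
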